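\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lin}{\mathcal{L}_{in}}
\newcommand{\Lout}{\mathcal{L}_{out}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\im}{\mathrm{i}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{propo}{\textbf{Proposition}}
\newenvironment{pf}{\noindent\textit{Proof}: }{\hfill$\square$\medskip}

\begin{document}
\title{Consensus on the average in directed network topologies\\ with out-of-order time-delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, how much a common time-varying delay can improve the storage-based protocol for consensus on the average. One gain and one delay function must serve all weighted strongly connected digraphs with degrees at most one, singular value gap at least $\sigma$ and skewness at most a fixed $\kappa\geq2$. As $\sigma\to0$, the largest admissible gain and the best convergence rate have order $\sigma^3$ if the delay is constant or, more generally, preserves the order of the data. An explicit periodic delay that replays old data raises both to order $\sigma^2$, and thus stabilizes networks that are unstable without delay. We prove that no measurable delay achieves a better order. For Laplacian consensus without storage variables, the optimal rate rises from order $\sigma^2$ to order $\sigma^{4/3}$.
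\end{abstract}

\section{Introduction}

Agents that follow the Laplacian rule of \cite{OM} in a strongly connected digraph reach agreement, but the agreed value is in general not the initial average unless the graph is balanced. In \cite{FGS,CI} this is repaired by a storage variable that records the changes of each state. In \cite{CI} the storage is fed back through a gain $\varepsilon$ that must be small enough for the network at hand.

In \cite{ZSF} Zareh, Seatzu and Franceschelli study this protocol in continuous time, with one constant delay acting on the whole update. They compute the delay margin for gains at which the undelayed system is stable. Their simulations show that a small delay can make convergence faster, and they leave time-varying delays for future work. This suggests treating the delay as a design variable. \emph{Can a delay relax the restriction on the gain, and what is the most that it can achieve when the topology is unknown?}

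In \cite{MK1} Moradian and Kia characterize when a constant delay accelerates a stable system $\dot y(t)=My(t-\tau)$, and show that the rate improves by a factor of at most $e$. This is the closest result known to us. In \cite{MK2} they combine current and outdated feedback.

In \cite{MC} a storage-based protocol is made tolerant to heterogeneous time-varying delays, which are treated as a disturbance. In \cite{TBS} second-order consensus with fixed gains is shown to lose stability in growing digraphs such as rings, because of complex Laplacian eigenvalues near the origin. The same eigenvalues limit the gain here.

In \cite{Lou,MVN,GU} it is shown that varying a delay can remove an instability, and in \cite{Ins} periodic switching reduces a delay system to a finite-dimensional map. Our construction uses both ideas. We are not aware of earlier bounds on what the best delay function can achieve over a class of digraphs.

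Let $\sigma$ be a lower bound on the singular value gap of Chatterjee \cite{Cha}, which has order $1/n$ in a directed ring of $n$ agents. We consider all weighted digraphs with this gap, degrees at most one and skewness at most a fixed $\kappa\geq2$ (see Section~\ref{s:pre}). The best values that one design can guarantee on this class have the following orders as $\sigma\to0$.

\begin{center}
\begin{tabular}{l|ccc}
 & no delay & order-preserving delay & arbitrary delay\\ \hline
admissible gain $\varepsilon$ & $\sigma^3$ & $\sigma^3$ & $\sigma^2$\\
rate of consensus on the average & $\sigma^3$ & $\sigma^3$ & $\sigma^2$\\
rate of Laplacian consensus & $\sigma^2$ & $\sigma^2$ & $\sigma^{4/3}$
\end{tabular}
\end{center}

The table combines three contributions.
\begin{itemize}
\item We construct a periodic delay of size $O(1/\sigma)$, depending only on $\sigma$, that attains the last column. The improvement over constant delays is therefore unbounded.
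\item We prove matching upper bounds for every measurable delay, including unbounded and nonperiodic ones.
\item We show that delays which preserve the order of the data cannot improve the exponents of the undelayed system.
\end{itemize}

Section~\ref{s:pre} defines the class of networks. Section~\ref{s:prot} presents the protocol and the proposed delay. Section~\ref{s:conv} contains the results and their proofs, Section~\ref{s:ex} gives an example with six agents, and Section~\ref{s:concl} concludes.

\section{Preliminaries}\label{s:pre}

A weighted digraph $\mathcal G$ on $n\geq2$ nodes is given by a matrix $A=[a_{ij}]\geq0$ with zero diagonal, where $a_{ij}>0$ means that node $i$ receives from node $j$. Let $D_{in}$ and $D_{out}$ be the diagonal matrices of the row sums and the column sums of $A$, and set $\Lin=D_{in}-A$ and $\Lout=D_{out}-A$. We always assume that $\mathcal G$ is strongly connected and that all row and column sums are at most one. The second condition fixes the unit of time.

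Let $p$ and $q$ be the positive probability vectors with $p^T\Lin=0$ and $\Lout q=0$. For a positive vector $\mu$ write $\|v\|_\mu^2=\sum_i\mu_i|v_i|^2$. For $0<\sigma\leq1$ and $\kappa\geq1$, the class $\GG(\sigma,\kappa)$ consists of the graphs, of any size, for which both pairs $(L,\mu)=(\Lin,p)$ and $(L,\mu)=(\Lout^T,q)$ satisfy
\begin{equation}\label{class}
\|Lv\|_\mu\geq\sigma\|v\|_\mu\quad\text{whenever }\mu^Tv=0,\qquad\qquad \max_i\mu_i\leq\kappa\min_i\mu_i.
\end{equation}
Thus $\sigma$ bounds the gap of \cite{Cha} from below, and $\kappa$ bounds the \emph{skewness} of $p$ and $q$. Every graph belongs to some class, and balanced graphs allow $\kappa=1$.

For both pairs, $I-L$ is a stochastic matrix with stationary vector $\mu$. Hence $\|I-L\|_\mu\leq1$ by Jensen's inequality. The subspaces $\mathrm{span}(\one)$ and $\{\mu^Tv=0\}$ are $L$-invariant and orthogonal for $\|\cdot\|_\mu$.

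We use three published results.
\begin{enumerate}
\item[(R1)] If a Hilbert space operator $B$ satisfies $\|B+I\|\leq1$ and $\|B^{-1}\|\leq1/\sigma$, then $\|f(B)\|\leq(2+2/\sqrt3)\max_X|f|$ for every entire $f$, where $X=\{|s+1|\leq1,\ |s|\geq\sigma\}$. This is \cite[Theorem 1.1]{BBC} for two disks, combined with polynomial approximation.
\item[(R2)] The independence polynomial of a finite undirected graph with no induced $K_{1,3}$ has only real roots \cite{CS}.
\item[(R3)] Let $D\subset\mathbb C$ be open and bounded, and let $b\in D$. The harmonic measure $\nu$ at $b$ is a probability measure on $\partial D$, and $W(b)\leq\int W\,d\nu$ for every $W$ that is subharmonic in $D$ and continuous on $\overline D$ \cite[Chapter 4]{Ran}.
\end{enumerate}
The letter $C$ denotes absolute constants.

\section{Consensus on the average protocol}\label{s:prot}

Let $y=[x^T\ z^T]^T$ collect the states $x$ and the storage variables $z$. We consider the model of \cite{ZSF} with a time-varying delay:
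\begin{equation}\label{sys}
\dot y(t)=M(\varepsilon)\,y(t-\tau(t)),\qquad
M(\varepsilon)=\begin{bmatrix}-\Lin&\varepsilon I\\ \Lin&-\Lout-\varepsilon I\end{bmatrix},
\end{equation}
with $x(t)=x_0$ and $z(t)=0$ for $t\leq0$. A \emph{delay} is any measurable function $\tau\geq0$. We write $g(t)=\max\{t-\tau(t),0\}$, and call the delay \emph{order-preserving} if $g$ is nondecreasing. This covers constant delays, sample-and-hold schemes and absolutely continuous delays with $\dot\tau\leq1$.

A pair $(\varepsilon,\tau)$ with $\varepsilon>0$ achieves \emph{consensus on the average} on a class if
$$y(t)\to y_\infty=\frac{\one^Tx_0}{n}\begin{bmatrix}\one\\0\end{bmatrix}$$
for every graph of the class and every $x_0$. A delay achieves \emph{Laplacian consensus} on the class if, for $\varepsilon=0$, we always have $x(t)\to(p^Tx_0)\one$. In both cases we say that the \emph{rate} is $\gamma$ if the error is $O(e^{-\gamma t})$, with a constant that may depend on the graph and on $x_0$.

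The solution of \eqref{sys} is $y(t)=F_t(M(\varepsilon))y(0)$, where
\begin{equation}\label{F}
F_t(s)=1+s\int_0^tF_{g(\theta)}(s)\,d\theta .
\end{equation}
Picard iteration gives $F_t(s)=1+ts+\sum_{k\geq2}c_k(t)s^k$ with $0\leq c_k(t)\leq t^k/k!$. Thus $F_t$ is entire, and
\begin{equation}\label{basic}
|F_t(s)|\leq F_t(|s|),\qquad 1+tr\leq F_t(r)\leq e^{tr}\quad(r\geq0).
\end{equation}

We now define the \emph{replay delay}. Set
$$H=\frac{2000}{\sigma},\qquad \delta=(20H)^{-1/3}=\Big(\frac{\sigma}{40000}\Big)^{1/3}<0.03,\qquad m(v)=v^3(1-v)(5-4v).$$
The function $m$ is positive on $(0,1)$ and has integral $7/60$. Let $T=(1+\delta+7/60)H\leq1.15H$. On $[0,T)$ define
\begin{equation}\label{replay}
g(t)=t\quad\text{for }0\leq t<(1+\delta)H,\qquad
g\Big((1+\delta)H+H\int_0^vm\Big)=Hv\quad\text{for }0\leq v<1,
\end{equation}
and extend $\tau(t)=t-g(t)$ with period $T$. The agents first run without delay. They then go once more through the data of $[0,H]$, dwelling on each instant in proportion to $m$. No period uses data from before its start, so
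\begin{equation}\label{Phi}
F_{kT+t}(s)=F_t(s)\,\Phi(Hs)^k,\qquad \Phi(\zeta)=e^{(1+\delta)\zeta}+\zeta\int_0^1m(v)e^{v\zeta}\,dv,
\end{equation}
for $0\leq t\leq T$ and integers $k\geq0$.

\section{Convergence properties}\label{s:conv}

\subsection{What the replay delay achieves}

We first locate the eigenvalues of $M(\varepsilon)$. Since its upper right block is a multiple of the identity,
\begin{equation}\label{char}
\det(sI-M(\varepsilon))=\det\big((sI+\Lout)(sI+\Lin)+\varepsilon sI\big).
\end{equation}

\begin{propo}\label{p:loc}
Let $\mathcal G\in\GG(\sigma,\kappa)$ and $0<\eta=\kappa\varepsilon\leq\sigma/18$. In the disk $|s|\leq\sigma/2$, matrix $M(\varepsilon)$ has exactly two eigenvalues, both simple: $0$ and a real $\lambda_2\in[-3\eta/2,-\varepsilon/(2\kappa)]$. Every other eigenvalue satisfies
$$\Re s\leq2\eta^{2/3}-|s|^2/4 .$$
\end{propo}

\begin{pf}
We use Euclidean operator norms. They are invariant under transposition and are at most $\sqrt\kappa$ times the weighted ones. Let $N(s)=\varepsilon s(sI+\Lin)^{-1}(sI+\Lout)^{-1}$. By \eqref{class}, for $0<|s|\leq\sigma/2$,
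$$(sI+\Lin)^{-1}=\frac{\one p^T}{s}+R_1(s),\qquad (sI+\Lout)^{-1}=\frac{q\one^T}{s}+R_2(s).$$
Here $R_1,R_2$ are analytic on the whole disk with norms at most $2\sqrt\kappa/\sigma$, and $\|\one p^T\|,\|q\one^T\|\leq\sqrt\kappa$. Hence $N(s)=\varepsilon(p^Tq)\one\one^T/s+E(s)$, where $E$ is analytic and $\|E\|\leq6\eta/\sigma\leq1/3$.

By the formula for the determinant of a rank one update, \eqref{char} equals $s(s+\varepsilon\chi(s))$ times an analytic function with no zeros in the disk, where
$$\chi(s)=(p^Tq)\,\one^T(I+E(s))^{-1}\one .$$
We have $|\chi-np^Tq|\leq np^Tq/2$ and $1/\kappa\leq np^Tq\leq\kappa$. Thus $|\varepsilon\chi|\leq3\eta/2<\sigma/2$, and by Rouch\'e's theorem $s+\varepsilon\chi(s)$ has exactly one zero $\lambda_2$ in the disk. It is real by symmetry, and $\lambda_2=-\varepsilon\chi(\lambda_2)$ gives the stated interval.

If $|s+1|>1$, then $\|N(s)\|\leq\eta|s|/(|s+1|-1)^2$. Therefore every eigenvalue satisfies $|s+1|\leq1+\sqrt{\eta|s|}$. For $|s|>\sigma/2\geq9\eta$, squaring gives $\Re s\leq\sqrt{\eta|s|}-\frac49|s|^2$. To conclude, note that $\sqrt{\eta|s|}$ is at most $2\eta^{2/3}$ if $|s|\leq4\eta^{1/3}$, and at most $|s|^2/8$ otherwise.
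\end{pf}

When $\eta$ is much larger than $\sigma^3$, this region enters the right half-plane. The next result shows that one period of the replay delay still contracts it, as long as $\eta\leq\delta^6$.

\begin{propo}\label{p:mult}
If $|\zeta|\geq1000$ and $\Re\zeta\leq\delta/10-5\delta^3|\zeta|^2$, then $|\Phi(\zeta)|\leq e^{-\delta/3}$.
\end{propo}

\begin{pf}
Write $\zeta=\xi+\im\omega$ and $w=1/\zeta+2/\zeta^2$. Integration by parts gives
$$\Phi(\zeta)=e^\zeta(e^{\delta\zeta}+w)-\frac{54e^\zeta-30}{\zeta^3}+\frac{264e^\zeta+216}{\zeta^4}-\frac{480(e^\zeta-1)}{\zeta^5}.$$
Hence
\begin{equation}\label{Pb}
|\Phi(\zeta)|\leq e^\xi|e^{\delta\zeta}+w|+90/|\zeta|^3,\qquad |w|\leq1.002/|\zeta| .
\end{equation}
If $\xi\leq-1$, this gives $|\Phi|<1/2$. If $|\zeta|\geq1/\delta$, then $\xi\leq-4.9\delta$ and $|\Phi|\leq e^{-4.9\delta}+1.01\delta\leq1-\delta$.

In the remaining case $-1<\xi\leq\delta/10$, $\delta<10^{-3}$, $|\delta\omega|<1$ and $\omega^2\geq(1-10^{-6})|\zeta|^2$. Since $\sin1>0.84$,
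$$\Re\frac{e^{-\im\delta\omega}}{\zeta}=\frac{\xi\cos\delta\omega-\omega\sin\delta\omega}{|\zeta|^2}\leq-0.8\,\delta .$$
Since $\big|\zeta^{-2}+|\zeta|^{-2}\big|=2|\xi|/|\zeta|^3$ and $\cos1>0.54$, we also have $\Re(2e^{-\im\delta\omega}/\zeta^2)\leq-1.07/|\zeta|^2$. Therefore
\begin{align*}
|e^{\delta\zeta}+w|^2&=e^{2\delta\xi}+|w|^2+2e^{\delta\xi}\,\Re(e^{-\im\delta\omega}w)\\
&\leq1+0.001\delta+\frac{1.005}{|\zeta|^2}-1.998\Big(0.8\delta+\frac{1.07}{|\zeta|^2}\Big)\leq1-\delta-\frac1{|\zeta|^2}.
\end{align*}
By \eqref{Pb},
$$|\Phi(\zeta)|\leq e^{\delta/10}\Big(1-\frac\delta2\Big)-\frac{1}{2e|\zeta|^2}+\frac{90}{|\zeta|^3}\leq e^{-\delta/3},$$
because the last two terms have a negative sum.
\end{pf}

\begin{theorem}\label{t:ach}
Let $0<\sigma\leq1$ and $\kappa\geq1$.
\begin{enumerate}
\item[(i)] Consensus on the average is achieved on $\GG(\sigma,\kappa)$ with rate $\varepsilon/(9\kappa)$ by the replay delay if $0<\kappa\varepsilon\leq(\sigma/40000)^2$, and by $\tau=0$ if $0<\kappa\varepsilon\leq\sigma^3/512$.
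\item[(ii)] For $\varepsilon=0$ and every graph in $\GG(\sigma,\kappa)$, the replay delay gives
$$\|x(t)-(p^Tx_0)\one\|_p\leq23\,e^{-5(\sigma/40000)^{4/3}t}\,\|x_0-(p^Tx_0)\one\|_p .$$
The delay $\tau=0$ achieves Laplacian consensus on this class with rate $\sigma^2/2$.
\end{enumerate}
\end{theorem}

\begin{pf}
(i) By Proposition~\ref{p:loc} the null eigenvalue is simple. Its right and left eigenvectors are $[\one^T\ 0]^T$ and $[\one^T\ \one^T]^T$, so the corresponding component of $y(t)$ is constant and equals $y_\infty$. It remains to bound the other modes.

For the replay delay we have $\eta\leq\delta^6$ and $H=1/(20\delta^3)$. Thus, for every eigenvalue $s\neq0,\lambda_2$, the point $\zeta=Hs$ satisfies the assumptions of Proposition~\ref{p:mult}. This gives
$$|F_T(s)|\leq e^{-\delta/3}\leq e^{-5\delta^4T}\leq e^{-\varepsilon T}.$$
Next, $r=T|\lambda_2|\leq1$, so the power series of $F_T$ gives
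$$|F_T(\lambda_2)|\leq1-r+(e^r-1-r)\leq1-r/4\leq e^{-\varepsilon T/(8\kappa)}.$$
The claim follows from \eqref{Phi}. For $\tau=0$ and $\eta\leq\sigma^3/512$, Proposition~\ref{p:loc} gives $\lambda_2\leq-\varepsilon/(2\kappa)$, and $\Re s\leq-\sigma^2/32\leq-\varepsilon$ for the other non-null eigenvalues.

(ii) Apply (R1) to the restriction of $-\Lin$ to $\{p^Tv=0\}$. On $X$ we have $\Re s\leq-|s|^2/2\leq-\sigma^2/2$, which settles the case $\tau=0$. It also shows that $|\Phi(Hs)|\leq e^{-\delta/3}$ on $X$, by Proposition~\ref{p:mult}. For $0\leq t\leq T$ and $\Re s\leq0$, one integration by parts gives $|F_t(s)|\leq1+\max_{[0,1]}m+\int_0^1|m'|\leq7$. By \eqref{Phi}, $\max_X|F_t|\leq7e^{\delta/3}e^{-5\delta^4t}$ for all $t\geq0$, and (R1) gives the bound.
\end{pf}

\subsection{Limits that hold for every delay}

Writing $s=\xi+\im\omega$, we show that one real value of $F_t$ controls $F_t$ on a whole cone. The inequality is an equality when there is no delay. The proof is of Razumikhin type.

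\begin{propo}\label{p:cone}
For every delay, every $t\geq0$ and every $r>0$,
$$|F_t(s)|\leq F_t(r)^{\xi/r}\qquad\text{whenever}\quad|\omega|\leq(\xi-r)/3 .$$
\end{propo}

\begin{pf}
Set $a=1-r/\xi\in[0,1)$ and $\beta=\omega/\xi$, so that $3|\beta|\leq a$. Define
$$\phi(t)=\frac\xi r\log F_t(r),\qquad \Delta(t)=\phi(t)-\phi(g(t))\geq0,\qquad f(t)=e^{-\phi(t)}F_t(s).$$
The functions $\phi$ and $f$ are locally Lipschitz. By \eqref{F}, almost everywhere $\dot\phi=\xi e^{-(1-a)\Delta}$ and
$$\dot f=\dot\phi\,\big[(1+\im\beta)e^{-a\Delta}f(g)-f\big].$$
Fix $t_1$ and let $f_*=\max_{[0,t_1]}|f|$. On $[0,t_1]$ we have $|\dot f|\leq3f_*\dot\phi$, and hence $|f(g)-f|\leq3f_*\Delta$. Since $\Im(f(g)\bar f)=\Im((f(g)-f)\bar f)$,
$$\Re\big[(1+\im\beta)f(g)\bar f\,\big]\leq f_*|f|(1+3|\beta|\Delta)\leq f_*|f|e^{a\Delta}.$$
It follows that
$$\frac{d}{dt}|f|^2\leq2\dot\phi\,|f|(f_*-|f|)\leq\dot\phi\,(f_*^2-|f|^2).$$
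Thus $e^{\phi}(f_*^2-|f|^2)$ is nondecreasing on $[0,t_1]$. It starts at $f_*^2-1$ and vanishes where $|f|=f_*$. Hence $f_*\leq1$.
\end{pf}

The next proposition is the main step. It limits the sets on which $F_t$ can stay bounded or decay. Let
$$K(\alpha,\eta)=\big\{s:\ \alpha\leq|s|\leq1,\ \ \Re s\leq\sqrt{\eta|s|}-|s|^2/10\big\}.$$

\begin{propo}\label{p:bar}
Let $0<\alpha\leq10^{-3}$ and $\gamma,\eta\in[0,\alpha]$. Suppose that, for some delay, $\sup_te^{\gamma t}|F_t(s)|<\infty$ for each $s\in K(\alpha,\eta)$. Then $\gamma\leq C\alpha^{4/3}$ and $\eta\leq C\alpha^2$.
\end{propo}

\begin{pf}
We use a comparison of Phragm\'en--Lindel\"of type at the point $b=\alpha^{2/3}$, which satisfies $10\alpha\leq b\leq0.01$. Write $K=K(\alpha,\eta)$ and set
$$\Gamma=\{|\omega|\leq(\xi-2b)/3\},\qquad D=\{|s|<1\}\setminus(K\cup\Gamma).$$
The set $D$ is open and contains $b$. Every $s\in\overline D$ satisfies
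\begin{equation}\label{D}
\xi\leq2b+3|\omega|,\qquad\text{and}\qquad \xi\geq\sqrt{\eta|s|}-|s|^2/10\quad\text{if }|s|>\alpha .
\end{equation}

\emph{Step 1: normalization.} For $t>0$ let $\rho_t=b^{-1}\log F_t(b)$ and $U_t=\rho_t^{-1}\log|F_t|$. By \eqref{basic}, $\rho_t\leq t$ and $\rho_t\to\infty$. The function $U_t$ is subharmonic and $U_t(b)=b$. Proposition~\ref{p:cone} with $r=b$, together with \eqref{basic} and the assumption, gives
\begin{equation}\label{U}
U_t\leq\xi\ \text{ on }\Gamma,\qquad U_t\leq1\ \text{ for }|s|\leq1,\qquad \limsup_{t\to\infty}U_t\leq-\gamma\ \text{ pointwise on }K .
\end{equation}

\emph{Step 2: a superharmonic majorant.} Let $h=h_1+h_2+h_3$, where
\begin{align*}
h_1&=\xi+\gamma\,\frac{\xi-2b}{2b}+\sqrt\eta\,\Big(\frac{3\xi}{4\sqrt b}-\Re\sqrt s\Big),\qquad\qquad
h_2=\alpha^2+9\alpha^2\,\Re\frac1{s+2\alpha},\\
h_3&=440\,(\psi+3520\,b^2),\qquad\qquad \psi=\omega^2-\xi^2+4(\xi-2b)|\omega| .
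\end{align*}
Here $\Re\sqrt s=\sqrt{(|s|+\xi)/2}$ is subharmonic in $\mathbb C$. By \eqref{D}, $-2\alpha\notin\overline D$. The real points of $D$ have $\xi<2b$, and near them $\psi$ is the minimum of two harmonic functions. Elsewhere in $D$ it is harmonic. Thus $h$ is superharmonic in $D$ and continuous on $\overline D$. We now bound its three terms from below on $\overline D$.

On $\Gamma$ we have $\xi\geq2b$ and $|s|\leq\sqrt{10}\,\xi/3$. Hence $\sqrt{|s|}\leq3\xi/(4\sqrt b)$ and $h_1\geq\xi$ there. In general $h_1=k\xi-\gamma-\sqrt\eta\,\Re\sqrt s$ with a constant $k\in[1,2]$. So $h_1\geq-\gamma-3\alpha$ if $|s|\leq\alpha$, and by \eqref{D}, $h_1\geq-\gamma-|s|^2/5$ if $|s|>\alpha$.

If $|s|\leq\alpha$, then $\Re\frac1{s+2\alpha}\geq\frac1{3\alpha}$, so $h_2\geq3\alpha$. If $|s|>\alpha$, then \eqref{D} gives
$$|s+2\alpha|^2+10(\xi+2\alpha)\geq|s|^2+10\xi\geq0 .$$
This means $\Re\frac1{s+2\alpha}\geq-\frac1{10}$, so $h_2\geq0$.

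If $|s|\geq10b$, then \eqref{D} implies $-|\omega|/5\leq\xi\leq4|\omega|$. Indeed, $\xi>4|\omega|$ would give $\xi\leq8b$ and $|s|<9b$, while $\xi<-|\omega|/5$ would give $\xi<-|s|/\sqrt{26}$. By concavity in $\xi$, on this range
$$\omega^2-\xi^2+4\xi|\omega|\geq0.16\,\omega^2\geq|s|^2/110 .$$
Hence $\psi\geq|s|^2/110-8b|s|\geq|s|^2/220-3520b^2$. The last bound also holds for $|s|<10b$, where $|\psi|\leq380b^2$. Thus $h_3\geq2|s|^2$ on $\overline D$.

Adding these estimates gives $h\geq\xi$ on $\Gamma\cap\overline D$ and $h\geq-\gamma+\frac95|s|^2$ on $\overline D$. In particular $h\geq1$ where $|s|=1$.

\emph{Step 3: comparison.} The functions $W_t=\max\{U_t-h,0\}$ are subharmonic in $D$, continuous on $\overline D$ and bounded uniformly in $t$. Since $\partial D\subset K\cup\Gamma\cup\{|s|=1\}$, Step 2 and \eqref{U} show that $W_t\to0$ pointwise on $\partial D$. By (R3) and dominated convergence, $W_t(b)\to0$. Using $\alpha^2=b^3$, we obtain
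$$b\leq h(b)\leq b-\frac\gamma2-\frac{\sqrt{\eta b}}4+Cb^2 .$$
Therefore $\gamma\leq Cb^2=C\alpha^{4/3}$ and $\eta\leq Cb^3=C\alpha^2$.
\end{pf}

We next show that a rescaled copy of $K(\alpha,\eta)$ consists of modes that occur in balanced networks.

\begin{propo}\label{p:real}
Let $\sigma\leq10^{-7}$ and $\varepsilon\geq0$. Set $\alpha=2^{11}\sigma$, $\eta=\min\{\varepsilon,\alpha/4\}$ and $\ell=2^{-10}/(1+\varepsilon)$. For each $\zeta\in K(\alpha,\eta)$ there are a graph in $\GG(\sigma,1)$, an initial state $x_0$ and a complex vector $l$ such that, for every delay,
$$l^T(y(t)-y_\infty)=F_t(\ell\zeta).$$
If $\varepsilon=0$, the left side involves only $x(t)$.
\end{propo}

\begin{pf}
Let $s=\ell\zeta$ and $\ell'=\varepsilon\ell$, so that $\ell+\ell'=2^{-10}$. Using the principal square root, set
$$\lambda=-\ell\zeta+\sqrt{-\ell'\zeta},\qquad\text{so that}\qquad(s+\lambda)^2+\varepsilon s=0 .$$
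Since $\Re\zeta\leq|\zeta|/2$, we have $|\arg(-\zeta)|\leq2\pi/3$. The two terms of $\lambda$ thus form an angle of at most $\pi/3$. With $Q=\ell^2|\zeta|^2+\ell'|\zeta|$ this gives $Q\leq|\lambda|^2\leq2Q$, and $Q\geq(\ell^2+\ell'^2)\alpha^2\geq\sigma^2$. Moreover $\ell\sqrt\eta\leq\sqrt{\ell'}/32$ and $\sqrt{\ell'|\zeta|}\leq1/32$, so
$$\Re\lambda\geq\frac{\ell|\zeta|^2}{10}-\ell\sqrt{\eta|\zeta|}+\frac{\sqrt{\ell'|\zeta|}}2\geq\frac{\ell|\zeta|^2}{10}+\frac{\sqrt{\ell'|\zeta|}}4\geq8Q\geq4|\lambda|^2 .$$
In particular $\sigma\leq|\lambda|\leq1/4$.

Take $n=\lceil1/|\lambda|\rceil\geq4$ and $\theta=2\pi/n$, so that $\pi|\lambda|\leq\theta\leq2\pi|\lambda|\leq\pi/2$. Then $\sin\theta\geq2|\lambda|$ and $\tan(\theta/2)\leq4|\lambda|$. Hence
$$w=|\Im\lambda|/\sin\theta\in[0,\tfrac12],\qquad v=\Re\lambda-|\Im\lambda|\tan(\theta/2)\in[0,\tfrac14],$$
and $w+v>0$. Let $S$ be the cyclic shift. The matrix $L=w(I-S)+v(I-\one\one^T/n)$ is the Laplacian of a balanced strongly connected graph with degrees at most one. It is normal, and its non-null eigenvalues are $v+w(1-e^{\im k\theta})$ for $1\leq k<n$. Their modulus is smallest for $k=1$ and $k=n-1$, where they equal $\lambda$ and $\bar\lambda$ in some order. The graph therefore belongs to $\GG(\sigma,1)$.

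Let $u^TL=\lambda u^T$ with $u\neq0$, so that $u^T\one=0$. Substitution shows that $l^T=[\lambda u^T\ \ (s+\lambda)u^T]$ satisfies $l^TM(\varepsilon)=s\,l^T$. Thus $l^T(y(t)-y_\infty)=F_t(s)\lambda u^Tx_0$. Choose a real $x_0$ with $u^Tx_0\neq0$ and rescale $u$. If $\varepsilon=0$, then $s+\lambda=0$.
\end{pf}

Order-preserving delays obey a stronger restriction.

\begin{propo}\label{p:op}
If the delay is order-preserving, then $|F_t(s)|\geq1$ for $\xi\geq0$, and $|F_t(s)|\geq e^{2t\xi}$ for $-|s|/2\leq\xi\leq0$.
\end{propo}

\begin{pf}
Fix $t>0$ and an integer $N$, and let $d=t/N$. The integers $e_k=\lfloor g((k-1)d)/d\rfloor\leq k-1$ are nondecreasing in $k$. Replace $g$ by the function $g_N$ equal to $e_kd$ on $[(k-1)d,kd)$. The resulting solution of \eqref{F} takes values $Y_k$ at the times $kd$, with
$$Y_0=1,\qquad Y_k=Y_{k-1}+sd\,Y_{e_k}.$$
By monotonicity $\int_0^t|g-g_N|\leq2td$, so Gronwall's inequality gives $Y_N\to F_t(s)$ as $N\to\infty$.

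Consider the graph on $\{1,\ldots,N\}$ in which $i<k$ are adjacent exactly when $i>e_k$. By the recursion, $Y_N$ is its independence polynomial evaluated at $sd$. The smaller neighbors of a vertex form a clique because $e_k$ is nondecreasing, and its larger neighbors form a clique as well. The graph thus has no induced $K_{1,3}$. By (R2), $Y_N=\prod_i(1+d_is)$ with $d_i>0$ and $\sum_id_i=t$.

We have $|1+d_is|^2=1+2d_i\xi+d_i^2|s|^2$, which is at least one unless $\xi<0$ and $d_i|s|^2<2|\xi|$. In that case $|\xi|\leq|s|/2$ gives $d_i|\xi|<1/2$, so $|1+d_is|\geq1-d_i|\xi|\geq e^{2d_i\xi}$. Multiplying over $i$ and letting $N\to\infty$ proves both bounds.
\end{pf}

\begin{theorem}\label{t:conv}
There are absolute constants $C$ and $\sigma_0>0$ such that the following holds for all $\sigma\leq\sigma_0$ and every measurable delay $\tau$.
\begin{enumerate}
\item[(i)] If $(\varepsilon,\tau)$ achieves consensus on the average on $\GG(\sigma,1)$, then $\varepsilon\leq C\sigma^2$. If $\tau$ is also order-preserving, then $\varepsilon\leq C\sigma^3$.
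\item[(ii)] If $(\varepsilon,\tau)$ achieves consensus on the average on $\GG(\sigma,2)$ with rate $\gamma$, then $\gamma\leq C\varepsilon$.
\item[(iii)] If $\tau$ achieves Laplacian consensus on $\GG(\sigma,1)$ with rate $\gamma$, then $\gamma\leq C\sigma^{4/3}$. If $\tau$ is also order-preserving, then $\gamma\leq C\sigma^2$.
\end{enumerate}
\end{theorem}

\begin{pf}
Take $\alpha,\eta,\ell$ from Proposition~\ref{p:real}. The function $\tilde F_t(\zeta)=F_{t/\ell}(\ell\zeta)$ solves \eqref{F} with $g$ replaced by $\ell g(\cdot/\ell)$, so Proposition~\ref{p:bar} applies to it.

(i) By Proposition~\ref{p:real}, $\tilde F_t\to0$ pointwise on $K(\alpha,\eta)$. Proposition~\ref{p:bar} with $\gamma=0$ gives $\min\{\varepsilon,\alpha/4\}\leq C\alpha^2$. For small $\sigma_0$ this forces $\varepsilon\leq C\alpha^2$. If $\varepsilon\geq\alpha^3/100$, then $\im\alpha\in K(\alpha,\eta)$. For an order-preserving delay this is impossible, since $|\tilde F_t(\im\alpha)|\geq1$ by Proposition~\ref{p:op}.

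(ii) By (i) we may assume $\varepsilon\leq1$. Consider two agents with $a_{12}=1$ and $a_{21}=w\in[1/2,1]$. Here $p\propto(w,1)$, $q\propto(1,w)$ and both gaps equal $1+w$, so the graph lies in $\GG(\sigma,2)$. Polynomial \eqref{char} becomes
$$s\,\big[s(s+1+w+\varepsilon)^2+4w\varepsilon\big].$$
At $s=-\vartheta\varepsilon$ with $\vartheta\in[0.9,0.95]$, the bracket equals $\varepsilon[4w-\vartheta(1+w+(1-\vartheta)\varepsilon)^2]$. This is negative for $w=1/2$. It is positive for $w=1$, because $\vartheta(3-\vartheta)^2<4$. Hence every point $s$ of $J=[-0.95\varepsilon,-0.9\varepsilon]$ is an eigenvalue for some $w$.

A left eigenvector for $s$ cannot have the form $[0\ \ u^T]$. Otherwise $u\propto p$ and $p^T(\Lout+(\varepsilon+s)I)=0$, and multiplication by $q$ would give $s=-\varepsilon$. So some $x_0$ excites this mode, and $F_t(s)=O(e^{-\gamma t})$ for each $s\in J$.

The functions $W_t=\max\{t^{-1}\log|F_t|+\gamma,0\}$ therefore tend to zero pointwise on $J$. By \eqref{basic} they are at most $\varepsilon+\gamma$ for $|s|\leq\varepsilon$, and $W_t(0)=\gamma$. Let $\nu_0$ be the harmonic measure of $J$ at the origin in $\{|s|<\varepsilon\}\setminus J$. It is positive, and by scaling it does not depend on $\varepsilon$. Result (R3) and dominated convergence give $\gamma\leq(1-\nu_0)(\varepsilon+\gamma)$, so $\gamma\leq\varepsilon/\nu_0$.

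(iii) Now $\varepsilon=\eta=0$. By Proposition~\ref{p:real} and $\ell\leq1$, $e^{\gamma t}\tilde F_t$ is pointwise bounded on $K(\alpha,0)$. Proposition~\ref{p:bar} gives $\min\{\gamma,\alpha\}\leq C\alpha^{4/3}$, hence $\gamma\leq C\alpha^{4/3}$ for small $\sigma_0$. For an order-preserving delay take $\zeta\in K(\alpha,0)$ with $|\zeta|=\alpha$ and $\Re\zeta=-\alpha^2/10$. Proposition~\ref{p:op} gives $|F_t(\ell\zeta)|\geq e^{-\ell\alpha^2t/5}$, so $\gamma\leq\ell\alpha^2/5$.
\end{pf}

The classes $\GG(\sigma,\kappa)$ increase with $\kappa$, so Theorems~\ref{t:ach} and~\ref{t:conv} prove every entry of the table in the Introduction. The first and third rows also hold for $1\leq\kappa<2$, and the constants in the third row do not depend on $\kappa$.

\section{Numerical example}\label{s:ex}

The constants in Theorem~\ref{t:ach} were chosen to keep the proofs short, and its guarantees exceed the undelayed ones only for very small $\sigma$. Stabilization by old data can nevertheless be seen in a small network.

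Consider the directed ring of six agents with unit weights and $\varepsilon=2$. By \eqref{char}, the eigenvalues of $M(2)$ are $-\lambda-1\pm\sqrt{2\lambda+1}$, where $\lambda=1-e^{\im k\pi/3}$ and $k=0,\ldots,5$. One conjugate pair lies in the right half-plane, and it is excited as in the proof of Proposition~\ref{p:real}. By Proposition~\ref{p:op}, no constant or order-preserving delay achieves consensus on the average.

Now take the delay of period $25$ with $\tau(t)=0$ on $[0,21)$ and $\tau(t)=t-5$ on $[21,25)$. Over each period, a mode $s$ is multiplied by $e^{21s}+4se^{5s}$. The rounded values for the non-null eigenvalues are as follows.

\begin{center}
\begin{tabular}{c|c}
eigenvalue $s$ & $|e^{21s}+4se^{5s}|$\\ \hline
$0.0241\pm0.2978\,\im$ & $0.37$\\
$-0.4556\pm0.4424\,\im$ & $0.26$\\
$-0.7639$ & $0.07$\\
$-2,\quad-3.024\pm1.434\,\im,\quad-4.544\pm1.290\,\im,\quad-5.236$ & $<0.001$
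\end{tabular}
\end{center}

All of them contract, so the agents converge to the exact initial average.

\section{Conclusions}\label{s:concl}

On weighted digraphs with degrees at most one, gap at least $\sigma$ and a fixed skewness bound $\kappa\geq2$, a common time-varying delay improves the admissible gain and the guaranteed rate of the storage-based protocol by a factor of order $1/\sigma$, and by no more. For Laplacian consensus the factor has order $\sigma^{-2/3}$. Both improvements require the data to be used out of order.

The construction needs a common clock and a record of the current period. The upper bounds concern system \eqref{sys} with one design for the whole weighted class. They do not cover delays tuned to a single known graph, or agents with more general filters.

Two questions remain open: the sharp dependence of the gain and the rate on $\kappa$, and whether delays that differ from agent to agent give better exponents.

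\begin{thebibliography}{99}\small

\bibitem{BBC} C. Badea, B. Beckermann and M. Crouzeix. Intersections of several disks of the Riemann sphere as $K$-spectral sets. \emph{Commun. Pure Appl. Anal.}, 8, 2009. arXiv:0807.3136.

\bibitem{CI} K. Cai and H. Ishii. Average consensus on general strongly connected digraphs. \emph{Automatica}, 48, 2012. arXiv:1203.2563.

\bibitem{Cha} S. Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876.

\bibitem{CS} M. Chudnovsky and P. Seymour. The roots of the independence polynomial of a clawfree graph. \emph{J. Combin. Theory Ser. B}, 97, 2007.

\bibitem{FGS} M. Franceschelli, A. Giua and C. Seatzu. Distributed averaging in sensor networks based on broadcast gossip algorithms. \emph{IEEE Sensors J.}, 11, 2011.

\bibitem{GU} A. Gjurchinovski and V. Urumov. Stabilization of unstable steady states by variable delay feedback control. arXiv:0805.4064.

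\bibitem{Ins} T. Insperger. Act-and-wait concept for continuous-time control systems with feedback delay. \emph{IEEE Trans. Control Syst. Technol.}, 14, 2006.

\bibitem{Lou} J. Louisell. Delay differential systems with time-varying delay: new directions for stability theory. \emph{Kybernetika}, 37:239--251, 2001.

\bibitem{MC} E. Makridis and T. Charalambous. A linear push-pull average consensus algorithm for delay-prone networks. arXiv:2504.10960.

\bibitem{MVN} W. Michiels, V. Van Assche and S.-I. Niculescu. Stabilization of time-delay systems with a controlled time-varying delay and applications. \emph{IEEE Trans. Automat. Control}, 50, 2005.

\bibitem{MK1} H. Moradian and S. S. Kia. On the positive effect of delay on the rate of convergence of a class of linear time-delayed systems. arXiv:1812.04030.

\bibitem{MK2} H. Moradian and S. S. Kia. A study on accelerating average consensus algorithms using delayed feedback. arXiv:1912.04442.

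\bibitem{OM} R. Olfati-Saber and R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. \emph{IEEE Trans. Automat. Control}, 49, 2004.

\bibitem{Ran} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{TBS} E. Tegling, B. Bamieh and H. Sandberg. Scale fragilities in localized consensus dynamics. arXiv:2203.11708.

\bibitem{ZSF} M. Zareh, C. Seatzu and M. Franceschelli. Consensus on the average in arbitrary directed network topologies with time-delays. arXiv:1502.04364.

\end{thebibliography}

\end{document}
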